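# Rotting Bandits: A Telescoping Proof of the Sliding-Window Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rotting bandit, pulling an arm can only lower its mean reward. Levine, Crammer and Mannor (2017) proved that their Sliding-Window Average (SWA) algorithm has policy regret $\tilde O(K^{1/3}T^{2/3})$ with $K$ arms and horizon $T$, whatever the shape of the decay. We give a short, self-contained proof of this theorem for the same algorithm, assumptions and parameters. The leading term is unchanged, and the additive term is three times smaller. The proof bounds the loss in each round by the amount the chosen arm has decayed over its window, plus noise. These amounts telescope.

## 1 Introduction

A Multi-Armed Bandit (MAB) learner has to estimate the values of its arms while collecting reward from them. When the arms are stationary, its regret is a sum of one-round losses, and each loss can be bounded separately.

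The Rotting Bandits model of Levine et al. [2017] appears to need more. An arm's mean depends on how often it has been pulled, so the learner and the optimal policy face different means as soon as their choices differ. The original analysis of SWA therefore compares whole trajectories. It maintains an inductive bound on the number of bad past pulls, and matches the pulls of SWA against those of an auxiliary noiseless policy. It then uses a theorem of Heidari et al. [2016] to compare that policy with the greedy oracle, which an exchange argument shows to be optimal.

We show that one can still argue a round at a time, along the learner's own trajectory. This note contributes:

- A proof of the main result of Levine et al., their Theorem 3.1, that needs none of the steps above and no separate treatment of a failure event. It consists of a pigeonhole observation, a telescoping sum, and the standard bound on an expected maximum.
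- Their unknown-horizon corollary, with smaller constants, obtained by adding the same bound over epochs.

Section 2 sets up the model, and Section 3 states the guarantees. Section 4 credits earlier work, and Section 5 discusses the argument. Appendices A–C contain all the proofs, which rely on no result from the bandit literature.

## 2 Model and Preliminaries

The arms are $[K]=\{1,\dots,K\}$. The $n$th pull of arm $i$ returns a reward $r_i^n$ with mean $\mu_i(n)$. The rewards are independent and $\sigma^2$-sub-Gaussian for some $\sigma>0$:
$$\mathbb E\, e^{\lambda(r_i^n-\mu_i(n))}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$

**Assumption 2.1 (Rotting).** Every arm satisfies $\mu_i(1)\ge\mu_i(2)\ge\cdots$, and all these means are positive.

Put $L=\max_i\mu_i(1)$. A policy $\pi$ pulls arm $i(t)$ in round $t$, and $N_i(t)$ counts its pulls of arm $i$ before that round. The mean it collects and the best mean available to it are
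$$y_t=\mu_{i(t)}\big(N_{i(t)}(t)+1\big),\qquad g_t=\max_{j\in[K]}\mu_j\big(N_j(t)+1\big).$$
Thus $0<y_t\le g_t\le L$.

### 2.1 Optimal Policy

Only the value of the optimal policy is needed. The total mean of a sequence of pulls depends only on how many pulls each arm receives. The best total in $t$ rounds is therefore
$$V(t)=\max\Big\{\sum_{i=1}^K\sum_{n=1}^{n_i}\mu_i(n)\;:\;n_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^K n_i=t\Big\},$$
and the policy regret is
$$\mathcal R(T;\pi)=V(T)-\mathbb E\sum_{t=1}^T y_t .$$

**Lemma 2.1.** Under Assumption 2.1, every run of every policy satisfies $V(t)-V(t-1)\le g_t$ for all $t\ge 1$. Consequently,
$$\mathcal R(T;\pi)\le \mathbb E\,G(T),\qquad\text{where}\quad G(T)=\sum_{t=1}^T(g_t-y_t).$$

**Proof:** in Appendix B.

## 3 Non-Parametric Case

Throughout, write
$$B(T)=4^{2/3}\sigma^{2/3}K^{1/3}T^{2/3}\ln^{1/3}(\sqrt2\,T).$$

**Known Horizon**

SWA pulls the arm whose last $M$ rewards have the highest average. Up to noise, such an average lies between the arm's next mean and its mean $M$ pulls before that. So the chosen arm, as it was $M$ pulls ago, is nearly as good as the best arm is now. Being $M$ pulls late costs at most $ML$ per arm over the entire run.

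> **Algorithm 1: SWA** [Levine et al., 2017]
>
> **Input:** $K$, $T$, $\alpha>0$. Set $M=\lceil \alpha B(T)/K\rceil$.
>
> **Ramp up:** in rounds $t\le \min(KM,T)$, pull the arms in round-robin order.
>
> **Balance:** in rounds $KM<t\le T$, pull any arm maximizing
> $$\hat\mu_i(t)=\frac1M\sum_{n=N_i(t)-M+1}^{N_i(t)}r_i^n .$$

**Theorem 3.1.** Under Assumption 2.1, for all $K,T\ge1$ and $\alpha>0$, SWA satisfies
$$\mathcal R(T;\pi^{\rm SWA})\le\mathbb E\,G(T)\le\big(\alpha L+\alpha^{-1/2}\big)\,4^{2/3}\sigma^{2/3}K^{1/3}T^{2/3}\ln^{1/3}(\sqrt2\,T)+KL .$$

**Proof:** in Appendix C.1.

Theorem 3.1 of Levine et al. is this regret bound with $3KL$ in place of $KL$.

**Unknown Horizon**

The wrapper wSWA of Levine et al. runs fresh copies of SWA in succession, with horizons $1,2,4,\dots$.

**Corollary 3.1.1.** Under Assumption 2.1, for all $K,T\ge1$ and $\alpha>0$,
$$\mathcal R(T;\pi^{\rm wSWA})\le\big(\alpha L+\alpha^{-1/2}\big)\,7\,\sigma^{2/3}K^{1/3}T^{2/3}\ln^{1/3}(\sqrt2\,T)+KL(\log_2T+1).$$

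**Proof:** in Appendix C.2.

The original corollary has $8$ in place of $7$, and $3KL$ in place of $KL$.

## 4 Related Work

**Rotting bandits.** Heidari et al. [2016] studied the noiseless problem. Levine et al. [2017] introduced SWA, and theirs is the only earlier complete proof of its guarantee that we know. Seznec et al. [2019, 2020] reached the better rate $\tilde O(\sqrt{KT})$ with the adaptive-window algorithms FEWA and RAW-UCB. Those results do not bound the regret of SWA. The analysis of FEWA also compares trajectories: it starts from the optimality of the greedy oracle, separates overpulled from underpulled arms, and measures both against the best mean left at the horizon.

**One-round comparisons.** The idea behind Lemma 2.1 is not new. Bubeck, Ernst and Garivier [2013, Section 2.3] bound the optimal reward in a discovery problem by the sum of the best values available along an arbitrary policy's trajectory. Levine et al. use a similar inequality, justified through the greedy oracle, but only for the doubling trick (their Appendix C.2). Here it is proved directly from the definition of $V$ and is the starting point for the main theorem.

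**Sliding windows.** The chain (2) below is the usual comparison for an index policy. Versions of it occur in the inductive step of Levine et al. and underlie Lemma 1 of Seznec et al. [2020]. Charging a window's bias to the total variation of the means is familiar from restless bandits [Besbes et al., 2014; Cheung et al., 2019]. The inequality in Appendix A is textbook material [Boucheron et al., 2013, Section 2.5]. Our contribution is the observation that, after Lemma 2.1, the index comparison can simply be summed, which makes the rest of the original argument unnecessary.

## 5 Discussion

For any window length $M$ and any $T>KM$, the proof gives the deterministic inequality
$$V(T)-\sum_{t=1}^T y_t\le KML+2T\xi,$$
where $\xi$ is the largest error of a window average. Probability enters only in bounding $\mathbb E\,\xi$.

Two inputs of the original proof now come out as special cases. The greedy oracle has $y_t=g_t$, so it is optimal by Lemma 2.1. With no noise and $M=1$, the inequality above gives regret at most $KL$ for the policy that follows the best last reward. This is the bound that Levine et al. import from Heidari et al.

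Levine et al. also prove separate results for other algorithms under parametric assumptions. Those are outside the scope of this note.

## A Maximal Inequality for Sub-Gaussian RVs

If $Z_1,\dots,Z_m$ are centered and $v$-sub-Gaussian, with arbitrary dependence, then
$$\mathbb E\max_k|Z_k|\le\sqrt{2v\ln(2m)} .$$
Indeed, for $\lambda>0$, Jensen's inequality gives
$$e^{\lambda\mathbb E\max_k|Z_k|}\le\sum_{k=1}^m\mathbb E\big(e^{\lambda Z_k}+e^{-\lambda Z_k}\big)\le 2m\,e^{\lambda^2v/2}.$$
Take logarithms and set $\lambda=\sqrt{2\ln(2m)/v}$. ∎

## B Optimal Policy

### B.1 Proof of Lemma 2.1

Let $(n_i)$ attain $V(t)$. Since $\sum_i n_i=t$ and $\sum_iN_i(t)=t-1$, some arm $j$ has $n_j\ge N_j(t)+1$. Lowering $n_j$ by one leaves an allocation of $t-1$ pulls, so
$$V(t)-V(t-1)\le\mu_j(n_j)\le\mu_j\big(N_j(t)+1\big)\le g_t .$$
As $V(0)=0$, summing over $t$ gives $V(T)-\sum_{t\le T} y_t\le G(T)$. Now take expectations. ∎

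## C Non-Parametric Case

### C.1 Proof of Theorem 3.1

By Lemma 2.1, it suffices to bound $\mathbb E\,G(T)$. Write $B=B(T)$, so that $\alpha B\le KM\le\alpha B+K$. If $T\le KM$, then $G(T)\le KML\le\alpha LB+KL$ and we are done.

Assume $T>KM$. Set $\mu_i(n)=L$ for $n\le0$, and let
$$\xi=\max_{i\in[K],\ M\le n\le T}\ \Big|\frac1M\sum_{s=n-M+1}^{n}\big(r_i^s-\mu_i(s)\big)\Big| .$$
This maximum ranges over a fixed set of windows, whether or not SWA observes them.

***Step 1: bound one round.*** If round $t$ is the $n$th pull of arm $i$, then
$$g_t\le\mu_i(n-M)+2\xi. \tag{1}$$
During ramp up, $n\le M$, so (1) follows from $g_t\le L$. Afterwards, let arm $j$ attain $g_t$. By monotonicity, every mean in the window of $j$ is at least $g_t$. The window of $i$ consists of its pulls $n-M,\dots,n-1$, whose means are at most $\mu_i(n-M)$. Since SWA chose $i$,
$$g_t\le\hat\mu_j(t)+\xi\le\hat\mu_i(t)+\xi\le\mu_i(n-M)+2\xi. \tag{2}$$

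***Step 2: telescope.*** Let $T_i$ be the total number of pulls of arm $i$. Subtract $y_t=\mu_i(n)$ from (1) and sum over all rounds:
$$
G(T)-2T\xi\le\sum_{i=1}^K\sum_{n=1}^{T_i}\big(\mu_i(n-M)-\mu_i(n)\big)
=\sum_{i=1}^K\Big(ML-\sum_{n=T_i-M+1}^{T_i}\mu_i(n)\Big)\le KML .
$$

***Step 3: take expectations.*** Each average in the definition of $\xi$ is $\sigma^2/M$-sub-Gaussian, and there are at most $KT\le T^2$ of them. Appendix A gives
$$\mathbb E\,\xi\le\sigma\sqrt{2\ln(2T^2)/M}=2\sigma\sqrt{\ln(\sqrt2\,T)/M}.$$
Since $B^3=16\sigma^2KT^2\ln(\sqrt2\,T)$ and $\alpha B\le KM\le\alpha B+K$,
$$\mathbb E\,G(T)\le KML+\sqrt{\frac{B^3}{KM}}\le\big(\alpha L+\alpha^{-1/2}\big)B+KL .\qquad ∎$$

### C.2 Proof of Corollary 3.1.1

Let $m=\lfloor\log_2T\rfloor$. For $0\le k\le m$, epoch $k$ consists of the rounds $2^k\le t<2^{k+1}$. Every term $g_t-y_t$ is nonnegative, so running the last epoch to its end can only increase $G$.

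Conditionally on the past, epoch $k$ is a run of SWA with horizon $2^k$ on the means $n\mapsto\mu_i(N_i(2^k)+n)$. These means are positive, non-increasing and at most $L$. The terms $g_t-y_t$ of that run are exactly those of wSWA in the epoch. Lemma 2.1 and the bound on $\mathbb E\,G$ in Theorem 3.1 therefore give
$$\mathcal R(T;\pi^{\rm wSWA})\le\big(\alpha L+\alpha^{-1/2}\big)\sum_{k=0}^mB(2^k)+(m+1)KL .$$
Since $B(2^k)\le2^{-2(m-k)/3}B(T)$, the sum is at most $B(T)/(1-2^{-2/3})$. Finally, $4^{2/3}/(1-2^{-2/3})=4/(2^{2/3}-1)<7$. ∎
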